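# A Short Proof of the Error Equations of Two Sixth Order Compositions for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deep and Argyros obtained the error equations of two sixth order methods, built on the third order methods of Homeier and Traub, by expanding every substep to the sixth power of the error. We give a short proof of both equations, with the same constants and the same seventh order remainder, that uses no Taylor polynomial of degree above three. The proof rests on an identity linking Homeier's step to the trapezoidal rule, and on the exactness of both derivative approximations for quadratics. The results hold near a simple root of a differentiable real function. The existence of the fourth derivative at the root is sufficient smoothness.

**Keywords:** nonlinear equations; Homeier method; Traub's method; error equation; order of convergence; interpolation

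## 1. Introduction

Multipoint iterations are a standard means of approximating a simple root $\psi$ of an equation

$$f(x)=0, \tag{1}$$

where $f$ is a differentiable real function on an open interval $\mathcal D$. Many of them begin with the Newton step

$$y_k=x_k-\frac{f(x_k)}{f'(x_k)} \tag{2}$$

and then correct it once or twice. Their local behavior is described by an error equation, which gives the leading term of $e_{k+1}$ in terms of $e_k=x_k-\psi$.

Third order corrections of (2) were given by Traub [1], by Weerakoon and Fernando [2], who used the trapezoidal rule, and by Özban [3] and Homeier [4]. Parhi and Gupta [5] reached order six by appending a Newton-like step whose derivative is found by linear interpolation. Cordero et al. [6] obtained sixth order methods from those of Potra–Pták and Homeier, also through a Newton step with an approximate derivative.

Deep and Argyros [7] studied two such compositions. Their main result, Theorem 1 of [7], is the error equation of Homeier's method followed by linear interpolation. Their Theorem 2 is its counterpart for Traub's method followed by divided differences. Each proof expands eight quantities to degree five or six, with coefficients involving derivatives of $f$ up to the sixth. The fourth, fifth and sixth derivatives cancel only in the last line.

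Long expansions have been avoided for related methods. Muhammed Saeed et al. [8] and Suma et al. [9] obtain the convergence order of Homeier-type methods in Banach spaces without Taylor series. (Our account of [6,8,9] relies on their abstracts.) The closest argument to ours is that of Grau-Sánchez and Díaz-Barrero [10]. For a different approximation of the derivative, they keep the error of the inner method as a factor and compute only the leading error of the approximate derivative. Lemma 1 below uses the same device.

We show that, for the methods of [7], these two leading terms can each be found in a few lines. This proves both theorems at full strength, with no higher coefficients to cancel. The only results assumed are Taylor's theorem and the mean value theorem. In particular, the error equations of the Newton, Homeier and Traub steps are derived along the way.

Section 2 fixes the hypothesis and the notation. Sections 3 and 4 treat the first and second methods. Section 5 compares the constants with published computations, and Section 6 concludes.

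## 2. Preliminaries

Throughout, $f:\mathcal D\to\mathbb R$ is differentiable, $f(\psi)=0$ and $f'(\psi)\ne0$. The only further assumption is that, for some real $a_2,a_3$,

$$f'(\psi+t)=f'(\psi)\bigl(1+2a_2t+3a_3t^2+O(t^3)\bigr)\qquad (t\to0). \tag{3}$$

By Taylor's theorem, (3) holds with $a_j=f^{(j)}(\psi)/(j!\,f'(\psi))$ whenever $f^{(4)}(\psi)$ exists. It therefore covers the sufficiently differentiable functions of [7].

Both methods commute with translations and are unchanged when $f$ is multiplied by a nonzero constant. In the proofs we may thus take $\psi=0$ and $f'(0)=1$, so that each point equals its own error. Then

$$f'(t)=1+2a_2t+3a_3t^2+O(t^3),\qquad f(t)=t+a_2t^2+a_3t^3+O(t^4), \tag{4}$$

where the second formula follows from the first by the mean value theorem.

An iteration that reaches the root is understood to stay there. So it suffices to study one step from a small $x=x_k\ne0$. Indeed, if this step is defined and gives $x_{k+1}=O(x^6)$, then $|x_{k+1}|\le|x_k|/2$ on some interval centered at $0$, and iterates starting there are all defined and converge to $0$.

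Write $y=y_k$, $p=f'(x)$ and $q=f'(y)$. By (2) and (4), $p=1+O(x)$ and $py=xp-f(x)=a_2x^2+O(x^3)$. Hence

$$y=a_2x^2+O(x^3),\qquad q-1=2a_2y+O(x^4),\qquad q-p=-2a_2x+O(x^2). \tag{5}$$

In particular, $p$, $q$ and $x-y$ are nonzero for small $x\neq0$.

The last substep of each method has the form $z-f(z)/d$.

**Lemma 1.** *Assume (4). If $z=Kx^3+O(x^4)$ and $d=1+2a_2z-cx^3+O(x^4)$ for constants $K$ and $c$, then $d\ne0$ for small $x$, and*

$$z-\frac{f(z)}{d}=K(a_2K-c)\,x^6+O(x^7). \tag{6}$$

**Proof.** We have $d=1+O(x^3)$ and $f(z)=z\,(1+a_2z+O(x^6))$. Therefore

$$z-\frac{f(z)}d=\frac zd\,\bigl(a_2z-cx^3+O(x^4)\bigr),$$

and inserting $z=Kx^3+O(x^4)$ gives (6). □

## 3. Analysis of First Sixth Order Iterative Method

The first method, Equation (12) of [7], is

$$\begin{aligned}
y_k&=x_k-\frac{f(x_k)}{f'(x_k)},\\
z_k&=x_k-\frac12\left(\frac1{f'(x_k)}+\frac1{f'(y_k)}\right)f(x_k),\\
x_{k+1}&=z_k-\frac{2f(z_k)f'(y_k)}{2f'(x_k)f'(y_k)+f'(y_k)^2-f'(x_k)^2}.
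\end{aligned}\tag{7}$$

We use it in the interpolation form from which it was derived. Put $z=z_k$ and $\lambda=(q-p)/(2q)$. Since $f(x)=(x-y)p$, the last two substeps read

$$z=\lambda x+(1-\lambda)y,\qquad x_{k+1}=z-\frac{f(z)}d,\qquad d=\frac{2pq+q^2-p^2}{2q}=\lambda p+(1-\lambda)q. \tag{8}$$

**Theorem 1.** *Let $f:\mathcal D\to\mathbb R$ be differentiable and satisfy (3) at a simple root $\psi$. For every $x_0$ close enough to $\psi$, the iterates (7) are defined, converge to $\psi$, and satisfy*

$$e_{k+1}=-\frac54\,a_2a_3^2\,e_k^6+O(e_k^7). \tag{9}$$

**Proof.** *The point $z$.* The second substep says that $2qz=(x+y)q-f(x)$. Adding $0=(x-y)p-f(x)$ and regrouping, we obtain

$$2qz=\bigl[x(1+p)-2f(x)\bigr]+\bigl[x(q-1)+y(q-p)\bigr]. \tag{10}$$

The first bracket is twice the error of the trapezoidal rule for $f'$ between $0$ and $x$, and by (4) it equals $a_3x^3+O(x^4)$. By (5), the second bracket is $2a_2xy-2a_2xy+O(x^4)=O(x^4)$. Since $q=1+O(x^2)$,

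$$z=\tfrac12a_3x^3+O(x^4). \tag{11}$$

*The slope $d$.* By (8), (5) and (11), $\lambda=(z-y)/(x-y)=-a_2x+O(x^2)$. By (4) and (5),

$$p=1+2a_2x+3a_3x^2+O(x^3),\qquad q=1+2a_2y+O(x^4).$$

Combine these with weights $\lambda$ and $1-\lambda$. Since $\lambda x+(1-\lambda)y=z$, we get

$$d=1+2a_2z+3a_3\lambda x^2+O(x^4)=1+2a_2z-3a_2a_3x^3+O(x^4).$$

Lemma 1 now applies with $K=\frac12a_3$ and $c=3a_2a_3$, and $K(a_2K-c)=-\frac54a_2a_3^2$. □

## 4. Analysis of Second Sixth Order Iterative Method

The second method, Equation (26) of [7], is

$$\begin{aligned}
y_k&=x_k-\frac{f(x_k)}{f'(x_k)},\\
z_k&=x_k-\left(\frac32-\frac12\,\frac{f'(y_k)}{f'(x_k)}\right)\frac{f(x_k)}{f'(x_k)},\\
x_{k+1}&=z_k-\frac{f(z_k)}{f[z_k,y_k]+f[z_k,x_k,x_k](z_k-y_k)}.
\end{aligned}\tag{12}$$

The divided differences have their usual meaning: for $u\ne v$,

$$f[u,v]=\frac{f(v)-f(u)}{v-u},\qquad f[u,u]=f'(u),\qquad f[u,v,v]=\frac{f'(v)-f[u,v]}{v-u}.$$

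The last denominator in (12) was used earlier by Bi, Ren and Wu [11].

**Theorem 2.** *Let $f:\mathcal D\to\mathbb R$ be differentiable and satisfy (3) at a simple root $\psi$. For every $x_0$ close enough to $\psi$, the iterates (12) are defined, converge to $\psi$, and satisfy*

$$e_{k+1}=\frac14\bigl(16a_2^5-8a_2^3a_3-3a_2a_3^2\bigr)e_k^6+O(e_k^7). \tag{13}$$

**Proof.** *The point $z$.* Now $z=y+(x-y)(q-p)/(2p)$. Homeier's point from (8) is $z_H=y+(x-y)(q-p)/(2q)$. By (5), and by (11) applied to $z_H$,

$$z=z_H+\frac{(x-y)(q-p)^2}{2pq}=\bigl(\tfrac12a_3+2a_2^2\bigr)x^3+O(x^4).$$

In particular, $z\ne x$ for small $x\ne0$.

*The slope $d$.* Let $d$ be the last denominator in (12), and write $f(t)=t+a_2t^2+g(t)$. The quadratic part contributes $1+a_2(z+y)+a_2(z-y)$ to $d$, so

$$d=1+2a_2z+g[z,y]+g[z,x,x](z-y).$$

By (4), $g(t)=a_3t^3+O(t^4)$ and $g'(t)=3a_3t^2+O(t^3)$. The mean value theorem gives $g[z,y]=g'(\xi)$ with $\xi=O(x^2)$, so $g[z,y]=O(x^4)$. Also $g[z,x]=a_3x^2+O(x^3)$, whence

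$$g[z,x,x]=\frac{g'(x)-g[z,x]}{x-z}=2a_3x+O(x^2).$$

Since $z-y=-a_2x^2+O(x^3)$, it follows that

$$d=1+2a_2z-2a_2a_3x^3+O(x^4).$$

Lemma 1 applies with $K=2a_2^2+\frac12a_3$ and $c=2a_2a_3$. It gives

$$K(a_2K-c)=\tfrac14a_2(4a_2^2+a_3)(4a_2^2-3a_3),$$

which is the constant in (13). □

## 5. Numerical Testing

The following check plays no part in the proofs. If $C$ denotes the constant in (9) or (13), the error equation predicts

$$|f(x_3)|\approx |C|\,\frac{|f(x_2)|^6}{|f'(\psi)|^5}.$$

Table 1 applies this formula to the residuals reported in Table 5 of [7] for the two polynomial test functions there. The differences are within what the three-digit rounding of $|f(x_2)|$ allows.

**Table 1.** Predicted and reported residuals.

| $f(x)$ | Method | $C$ | Reported $\lvert f(x_2)\rvert$ | Predicted $\lvert f(x_3)\rvert$ | Reported $\lvert f(x_3)\rvert$ |
|---|---|---|---|---|---|
| $x^3-x^2-1$ | (7) | $-0.09797$ | $1.30\times10^{-19}$ | $8.84\times10^{-118}$ | $8.75\times10^{-118}$ |
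| $x^3-x^2-1$ | (12) | $2.809$ | $8.62\times10^{-14}$ | $2.16\times10^{-81}$ | $2.16\times10^{-81}$ |
| $x^3+4x^2-10$ | (7) | $-0.002247$ | $6.02\times10^{-11}$ | $8.71\times10^{-71}$ | $8.74\times10^{-71}$ |
| $x^3+4x^2-10$ | (12) | $0.09766$ | $1.99\times10^{-5}$ | $4.94\times10^{-36}$ | $4.98\times10^{-36}$ |

## 6. Conclusions

For both compositions of [7], the sixth order error is a product of two third order quantities: the error of the second substep and the relative error of the slope used in the third. The leading term of each is determined by the cubic Taylor polynomial at the root. This explains why only $a_2$ and $a_3$ occur in the constants, and it removes the need for the long expansions. Since the proof needs only (3), it also covers functions such as $t+t^2+t^3+t^3|t|$, which has no fourth derivative at its root $0$.

## References

1. Traub, J.F. *Iterative Methods for the Solution of Equations*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1964.
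2. Weerakoon, S.; Fernando, T.G.I. A variant of Newton's method with accelerated third-order convergence. *Appl. Math. Lett.* **2000**, *13*, 87–93.
3. Özban, A.Y. Some new variants of Newton's method. *Appl. Math. Lett.* **2004**, *17*, 677–682.
4. Homeier, H.H.H. On Newton-type methods with cubic convergence. *J. Comput. Appl. Math.* **2005**, *176*, 425–432.
5. Parhi, S.K.; Gupta, D.K. A sixth order method for nonlinear equations. *Appl. Math. Comput.* **2008**, *203*, 50–55.
6. Cordero, A.; Hueso, J.L.; Martínez, E.; Torregrosa, J.R. Efficient three-step iterative methods with sixth order convergence for nonlinear equations. *Numer. Algorithms* **2010**, *53*, 485–495.
7. Deep, G.; Argyros, I.K. Improved higher order compositions for nonlinear equations. *Foundations* **2023**, *3*, 25–36.
8. Muhammed Saeed, K.; Krishnendu, R.; George, S.; Padikkal, J. On the convergence of Homeier method and its extensions. *J. Anal.* **2022**, doi:10.1007/s41478-022-00449-3.
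9. Suma, P.B.; Erappa, S.M.; George, S. On the convergence of the sixth order Homeier like method in Banach spaces. *Results Nonlinear Anal.* **2022**, *5*, 452–458.
10. Grau-Sánchez, M.; Díaz-Barrero, J.L. A technique to composite a modified Newton's method for solving nonlinear equations. *arXiv* **2011**, arXiv:1106.0996.
11. Bi, W.; Ren, H.; Wu, Q. Three-step iterative methods with eighth-order convergence for solving nonlinear equations. *J. Comput. Appl. Math.* **2009**, *225*, 105–112.
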